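# Short Improving Directions in Random Integer Bilevel Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long improving directions must be in order to enforce the follower's optimality condition in integer bilevel linear optimization. Directions of length at most $k$ define the $k$-opt hierarchy of relaxations, which can need all of its levels in the worst case but is observed to be strong for $k=3$. We determine its rate of convergence when the follower has $n$ binary variables, a fixed number $m$ of constraints and random coefficients, while the leader is arbitrary. Level two admits reactions at distance $\Theta(n)$ from the optimal one. At each fixed level $k\ge3$, the largest distance is $\Theta(n^{m/(m+k-1)})$ and the largest objective loss is $\Theta(n^{(m-k+1)/(m+k-1)})$. The hierarchy becomes exact at level $\Theta(\log n)$. These results hold for centered and for packing data, except that for packing data with $k=3$ and $m\ge2$ our upper bound is only $o(n)$. The upper bounds extend to interdiction.

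## 1 Introduction

In a bilevel optimization problem, a leader makes a decision and a follower reacts by solving an optimization problem that depends on it. With integer variables, such problems are $\Sigma_2^p$-hard even when the follower solves a knapsack problem (Caprara et al., 2014). The difficulty lies in enforcing the optimality of the reaction.

A successful way of enforcing it is to exclude reactions that admit an *improving direction*. Such directions yield branching rules (Wang and Xu, 2017) and intersection cuts (Fischetti et al., 2018). Shi et al. (2023) used directions of length at most $k$ to define the $k$-opt hierarchy and found that $k\approx3$ already gives strong bounds. Battista and Ralphs (2025) related this hierarchy to intersection cuts and built a branch-and-cut algorithm whose only oracle searches for improving directions. Their best configurations use $k=2$ or $3$, with an unrestricted search as a fallback.

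To our knowledge, no rate of convergence accounts for these observations. We establish such a rate for standard models of random integer programs.

### 1.1 Definitions and Notation

The leader chooses $x$ from a finite set $X$ to minimize $\gamma(x)+d^1y$. The choice determines a right-hand side $\beta=\beta(x)\in\mathbb R^m$ and a possibly empty set $J=J(x)\subseteq[n]$ of interdicted items. The reaction $y$ solves
$$\max\{(Vy)_0 \mid (Vy)_i\ge\beta_i\ (i\in[m]),\ \ y_j=0\ (j\in J),\ \ y\in\{0,1\}^n\}.$$
The columns of $V$ are $v_1,\dots,v_n\in\mathbb R^{m+1}$, with coordinates $0,\dots,m$. In the notation of Battista and Ralphs, the rows of $V$ are $-d^2$ and those of $G^2$, and $\beta=b^2-A^2x$. Item $j$ is *taken* if $y_j=1$.

**Assumption 1.** The number $m\ge1$ is fixed. The columns are independent with a common law $\mu$, whose density lies in $[1/\varphi,\varphi]$ on a box $Q$ and vanishes elsewhere. Either $Q=[-1,1]^{m+1}$ (the *centered* model) or $Q=[0,1]\times[-1,0]^m$ (the *packing* model).

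**Assumption 2.** A constant $\alpha\in(0,1)$ is fixed. In the packing model, $-\beta_i\ge\alpha n$ for every $i$, and $-\beta_i\le\sum_j|V_{ij}|-\alpha n$ for some $i$. In the centered model, $\beta$ is arbitrary.

All right-hand sides below satisfy Assumption 2. Nothing is assumed about the leader's other data, and all of the leader's data may be chosen after $V$ is revealed. We call $(\beta,J)$ *strictly feasible* if some feasible solution has slack at least $\alpha n$ in all $m$ rows. In the packing model this always holds.

We write $\|\cdot\|$ for the maximum norm, $B(p,\theta)$ for its closed balls, and $z>0$ if all coordinates of $z$ are positive. A *dyadic* number is an integer power of two. "W.h.p." means with probability tending to one as $n\to\infty$. Unnumbered constants $c,C>0$ may change from line to line. They depend only on $m,\varphi,\alpha$ and on any level $k$ or tuple size $r$ that is fixed. For $k\ge2$, let
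$$t_k=n^{m/(m+k-1)},\qquad \delta_k=t_k/n,\qquad\text{so that}\qquad (n\Delta)^{k-1}\Delta^m=(\Delta/\delta_k)^{m+k-1}.\tag{1}$$

### 1.2 Improving Directions

**Definition 1.** A feasible $y$ is a *$k$-optimal reaction* if no feasible $y+w$ has $\|w\|_1\le k$ and $(Vw)_0>0$. The set of these reactions is $\mathcal R_k(\beta,J)$.

The $k$-opt relaxation lets the leader choose any $y\in\mathcal R_k(\beta(x),J(x))$. Its feasible region and value are $\mathcal F(k)$ and $\mathrm{OPT}_k$. Those of the bilevel problem are $\mathcal F$ and $\mathrm{OPT}$. Almost surely, every feasible $(\beta,J)$ has a unique optimal reaction $y^*$, and we put
$$\operatorname{dist}(y)=\|y-y^*\|_1,\qquad \operatorname{loss}(y)=(Vy^*-Vy)_0 .$$

**Example 1.** Consider a knapsack of capacity $n-1$, with $n-1$ items of unit weight and profit and one item of weight $n-1$ and profit $n$. Taking the small items is $(n-1)$-optimal but not optimal. In the worst case, all $n$ levels are therefore needed.

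### 1.3 Probabilistic Tools

Besides standard concentration inequalities, we use three known results.

**Theorem A** (Suen's inequality; Janson, 1998, Theorem 3). *Let $(I_a)$ be indicators indexed by the vertices of a graph, such that disjoint subfamilies with no edge between them are independent. Put $\mu_1=\sum_a\mathbb EI_a$, $\mu_2=\sum_{a\sim b}\mathbb EI_aI_b$ and $\mu_3=\max_a\sum_{b\sim a}\mathbb EI_b$. Then*
$$\Pr\Big[\sum_aI_a=0\Big]\le\exp\Big(-\min\Big\{\frac{\mu_1^2}{8\mu_2},\frac{\mu_1}{6\mu_3},\frac{\mu_1}{2}\Big\}\Big).$$

**Theorem B** (Borst et al., 2023, special case of Theorem 4). *Fix a cube in $\mathbb R^m$ centered at $0$ and draw $g$ independent uniform points from it, with $g$ large. With probability at least $1-e^{-cg}$, every point of norm at most $c\sqrt g$ is within $e^{-cg}$ of a subset sum.*

**Theorem C** (Balogh et al., 2015, Theorem 2.2; see also Saxton and Thomason, 2015). *For all $k,K_0,\eta$ there is $K_1$ with the following property. Let $\mathcal H$ be a $k$-uniform hypergraph with $v(\mathcal H)$ vertices and $e(\mathcal H)>0$ edges, and let $\tau\in(0,1)$. Suppose that for each $i\in[k]$, any $i$ vertices lie together in at most $K_0\tau^{i-1}e(\mathcal H)/v(\mathcal H)$ edges. Then there is a map $f$ such that every independent set has a subset $S$ with $|S|\le K_1\tau v(\mathcal H)$ and is contained in $S\cup f(S)$, where $f(S)$ spans fewer than $\eta e(\mathcal H)$ edges.*

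The set $S$ is called the *fingerprint* of the independent set.

### 1.4 Contribution

For $J=\emptyset$, Theorems 1–3 give the following orders w.h.p. The maxima are over all right-hand sides (strictly feasible ones for the loss) and all $k$-optimal reactions.

| Level | Largest distance | Largest loss |
|---|---|---|
| $k\le2$ | $\Theta(n)$ | $\Theta(n)$ |
| fixed $k\ge3$ | $\Theta(n^{m/(m+k-1)})$ | $\Theta(n^{(m-k+1)/(m+k-1)})$ |
| $k\le c\log n$ | positive | positive |
| $k\ge C\log n$ | $0$ | $0$ |

The lower bounds require $\alpha$ to be small enough. One case is incomplete: for packing data with $m\ge2$ and $k=3$, we prove the lower bound but only an $o(n)$ upper bound.

Level three is thus the first to remove all but a vanishing fraction of the error. For a random knapsack, *every* 3-optimal solution is within $O(n^{-1/3})$ of an optimal value of order $n$.

The closest probabilistic work concerns integrality gaps and exact algorithms for random integer programs (Lueker, 1982; Dyer and Frieze, 1989; Dey et al., 2023; Borst et al., 2023). It shows that the *global* optimum is close to the LP optimum. From it we take the use of reduced costs, of uniform counts in slabs, and of subset sums to repair a rounding. Local optima are a different matter, since they need not be near any LP solution, and level two shows that they can be far away. For random knapsacks they have been studied empirically by Alyahya and Rowe (2019). Deterministic bounds on the length of improving directions (Eisenbrand et al., 2018) grow polynomially with the integer coefficients and say nothing for data of high precision.

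Our main observation is that $k$-optimality with $k\ge3$ forces the boundary between taken and untaken items to satisfy Cauchy's functional equation approximately. We exploit this through averaging, as in the linearity test of Blum et al. (1993). We transfer it to the sparse set of actual items with containers, as Nenadov and Steger (2016) do in random Ramsey theory.

### 1.5 Outline

Section 2 introduces price vectors. Section 3 shows that level three forces an approximate price rule, and Section 4 derives the rate. Section 5 proves exactness, and Section 6 proves the lower bounds. Section 7 gives the consequences for the leader.

## 2 Price Vectors

Fix $(\beta,J)$ and a feasible $y$. Its *slack* $\sigma\ge0$ is given by $\sigma_0=0$ and $\sigma_i=(Vy)_i-\beta_i$. The *move* of an item $j\notin J$ is $z_j=(1-2y_j)v_j$, the change in $Vy$ when $y_j$ is flipped. If $y\in\mathcal R_k(\beta,J)$, then
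$$\text{no }S\subseteq[n]\setminus J\text{ with }|S|\le k\text{ satisfies }\ \sigma+\sum_{j\in S}z_j>0.\tag{2}$$

### 2.1 Errors and Regret

**Definition 2.** A *price* is a vector $u\in\mathbb R^{m+1}$ with $\sum_iu_i=1$ and $\|u\|_1\le2$. The *height* of $z$ is $u\cdot z$. The set of *errors* of $y$ is $E(u)=\{j\notin J\mid u\cdot z_j>0\}$. We put
$$\operatorname{err}(u)=|E(u)|+|J|,\qquad \operatorname{reg}(u)=u\cdot\sigma+\sum_{j\in E(u)}u\cdot z_j,\qquad N(u,\Delta)=\{j\mid |u\cdot v_j|\le\Delta\}.$$

The errors are the items on which $y$ departs from the rule "take $j$ if $u\cdot v_j>0$". For a knapsack, this is a threshold rule on the ratio of profit to weight. We call $\operatorname{reg}(u)$ the *regret*.

A *grid price* has coordinates in $(2mn^2)^{-1}\mathbb Z$. There are polynomially many, and almost surely none is orthogonal to a column. Every price is within $\ell_1$-distance $1/n$ of a grid price, which can be taken nonnegative if the price is.

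Let $\pi z=(z_1-z_0,\dots,z_m-z_0)$, where subscripts denote coordinates. The map $z\mapsto(\pi z,u\cdot z)$ preserves volume, and
$$\|z-(u\cdot z)\mathbf 1\|\le4\|\pi z\|.\tag{3}$$
In particular, $z>0$ whenever $u\cdot z>4\|\pi z\|$.

Fix $\rho\in(0,1/4]$ such that the points within $2\rho$ of $\partial Q$ have $\mu$-measure at most $\alpha/8$. A price is *regular* if $\|u\|_1\le3/2$ and $B(p,\rho)\subseteq Q$ for some $p\in u^\perp$. The convex set $Q_u=\pi(Q\cap u^\perp)$ then contains $0$ and $B(\pi p,\rho/4)$. Moving a point toward $p\pm\rho\mathbf 1$ shows that
$$\text{every }z\in Q\text{ is within }2|u\cdot z|/\rho\text{ of }Q\cap u^\perp.\tag{4}$$

**Proposition 1.** *W.h.p. the following hold.*

*(a) $|N(u,\Delta)|\le Cn\Delta$ for all prices $u$ and all $\Delta\ge(\log n)/n$. Also, $|N(u,\Delta)|\ge cn\Delta$ for all regular grid prices and all dyadic $\Delta\in[C(\log n)/n,c]$.*

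*(b) If $y\in\mathcal R_1(\beta,J)$, $u\ge0$ and $\operatorname{err}(u)\le\alpha n/4$, then every price within $\ell_1$-distance $\rho$ of $u$ is regular.*

*Proof.* (a) The slab $|u\cdot v|\le\Delta$ has measure at most $C\Delta$. Its measure is at least $c\Delta$ if $u$ is regular and $\Delta$ is small. Chernoff's bound and a union bound give the claim for grid prices and dyadic widths. Rounding extends the upper bound to all $u$ and $\Delta$.

(b) It suffices to find $p\in u^\perp$ with $B(p,2\rho)\subseteq Q$, since $p-(u'\cdot p)\mathbf 1$ then serves for $u'$. In the centered model, take $p=0$.

In the packing model, feasibility leaves at least $\alpha n$ items untaken, and 1-optimality forces at least $\min\{n-|J|,\alpha n-1\}\ge\alpha n/2$ to be taken. Each closed side of $u^\perp$ therefore contains at least $\alpha n/4$ columns. W.h.p. fewer than $\alpha n/4$ columns lie within $2\rho$ of $\partial Q$. Choose a column on each side that does not, and let $p$ be a point where the segment between them meets $u^\perp$. ∎

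The next result is the usual reduced-cost argument.

**Proposition 2.** *Suppose Proposition 1(a) holds, $u\ge0$ is a price, and $\operatorname{reg}(u)\le n\tau^2$ with $\tau\ge(\log n)/n$. Then $\operatorname{dist}(y)\le Cn\tau$. If $(\beta,J)$ is strictly feasible, then also $\operatorname{loss}(y)\le Cn\tau^2$.*

*Proof.* Let $S$ be the set where $y$ and $y^*$ differ. Since $\sigma+\sum_Sz_j\ge0$,
$$0\le u_0\operatorname{loss}(y)\le u\cdot\sigma+\sum_{j\in S}u\cdot z_j\le\operatorname{reg}(u).$$
Hence $\sum_S|u\cdot z_j|\le2\operatorname{reg}(u)$, and $|S|\le|N(u,\tau)|+2n\tau\le Cn\tau$.

Applying the last inequality of the display to a strictly feasible solution gives $(1-u_0)\alpha n-u_0n\le\operatorname{reg}(u)$. If $\operatorname{reg}(u)\le\alpha n/2$, this yields $u_0\ge\alpha/4$ and bounds the loss. Otherwise, use $\operatorname{loss}(y)\le n$. ∎

### 2.2 Correcting a Direction

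For a given price, let $\zeta_j=-\operatorname{sgn}(u\cdot v_j)v_j$ and $\xi_j=\pi\zeta_j$. These vectors do not depend on $y$, and for a grid price we have $z_j=\zeta_j$ whenever $j\notin E(u)\cup J$. We use such items to cancel the projection of a direction at a small cost in height.

Call a fixed integer $r\ge2$ *allowed* unless $r=2$, $m\ge2$ and the model is packing.

**Proposition 3.** *Let $u$ be regular and $\Delta\le c$, and draw independent columns from $\mu$ conditioned on $|u\cdot v|\le\Delta$. Then $\xi_1$ has density at most $C$, and $\xi_1+\xi_2$ has density at least $c$ on $B(0,c)$. If $r$ is allowed, there is a constant $\kappa>0$ such that $\xi_1+\dots+\xi_r$ has density at least $c$ within distance $2\kappa$ of $Q_u\cup-Q_u$.*

*Proof.* The upper bound holds because the slab has measure at least $c\Delta$. Suppose $q\in u^\perp$, $B(q,\theta)\subseteq Q$ and $\Delta\le\theta/2$. By (3), $Q$ contains all points of the slab that project into $B(\pi q,\theta/8)$. Using the two halves of the slab, we see that $\xi_1$ has density at least $c$ on both $B(\pi q,\theta/8)$ and $B(-\pi q,\theta/8)$. Taking $q=p$ proves the second claim.

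For the third, it suffices to write each $z\in Q\cap u^\perp$ as a signed sum of $r$ points of $Q\cap u^\perp$ at distance at least $c$ from $\partial Q$. If $r\ge3$, use
$$z=2\Big(\frac z2+\frac p{2r}\Big)+(r-3)\frac pr-\frac{(r-2)p}r.$$
Each of these $r$ points is a convex combination of $z$, $0$ and $p$ with weight at least $1/(2r)$ on $p$.

If $r=2$ in the centered model, use $z=z/2+z/2$. If $r=2$ in the packing model with $m=1$, then $Q\cap u^\perp$ is a segment $[0,q]$ whose middle half is at distance at least $\rho/4$ from $\partial Q$. Use $z/2+z/2$ for $z\in[q/2,q]$, and $(z+q/4)-q/4$ otherwise. ∎

Now draw $n'\ge r$ such columns, and let $W$ be a set of volume $\omega$ within the region of the third claim. Apply Theorem A to the $r$-subsets, two being adjacent when they intersect. Two distinct subsets each have a private element, so $\mu_1\ge c(n')^r\omega$, $\mu_2\le C(n')^{2r-1}\omega^2$ and $\mu_3\le C(n')^{r-1}\omega$. Therefore
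$$\Pr[\text{no }r\text{ distinct }\xi_j\text{ have their sum in }W]\le\exp\big(-c\min\{n',(n')^r\omega\}\big).\tag{5}$$

**Proposition 4.** *There are constants $c_0,C_0$ such that w.h.p. the following hold for all regular grid prices $u$, all dyadic $\Delta\le c_0$, and all $M\subseteq[n]$ with $|M|\le c_0n\Delta$.*

*(a) Let $r$ be allowed. If $\Delta\ge\delta_r$ and $a$ is within $\kappa$ of $Q_u\cup-Q_u$, then some $S\subseteq N(u,\Delta)\setminus M$ with $|S|=r$ satisfies $\|a+\sum_S\xi_j\|\le\Delta$.*

*(b) If $\Delta\ge C_0(\log n)/n$ and $\|a\|\le2(m+2)$, then some $S\subseteq N(u,\Delta)\setminus M$ with $|S|\le C_0\log n$ satisfies $\|a+\sum_S\xi_j\|\le1/n$.*

*Proof.* Fix $u$ and $\Delta$ and condition on the index set $I=N(u,\Delta)$. By Proposition 1, we may assume $|I|=\Theta(n\Delta)$. Its columns are distributed as in Proposition 3. Fix $M\cap I$, of size at most $|I|/2$.

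For (a), restrict $a$ to a $\Delta/2$-net and take $W=B(-a,\Delta/2)$. By (1) and (5), each of the polynomially many targets fails with probability at most $e^{-cn\Delta}$.

For (b), pair up the items of $I\setminus M$. The law of each pair sum is a mixture that gives constant weight to the uniform law on a fixed cube centered at $0$. With probability $1-e^{-cn\Delta}$, at least $cn\Delta$ pair sums come from this component. Split them into groups of size $g=\lceil C\log n\rceil$, where $C$ is large enough for Theorem B to give accuracy $1/n$. For $C_0$ large, there are at least $cn\Delta/g$ groups, and all of them fail with probability at most $e^{-cn\Delta}$.

These constants $c$ do not depend on $c_0$ or $C_0$. There are at most $\exp(Cc_0\log(1/c_0)\,n\Delta)$ choices of $M\cap I$ and polynomially many choices of $(u,\Delta)$. A union bound finishes the proof for small $c_0$ and large $C_0$. ∎

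## 3 The Third Level

With two flips, the follower can only compare one item with another. With three, it can compare an item with the sum of two others. We show that this makes both the taken and the untaken regions convex in the limit.

**Proposition 5.** *For every $\varepsilon>0$ there is $\varepsilon'>0$ such that w.h.p. every $y\in\mathcal R_3(\beta,J)$ with $|J|\le\varepsilon'n$ has a price $u\ge0$ with $|E(u)|\le\varepsilon n$.*

*Proof.* Suppose not. The empirical measure of the columns converges to $\mu$ in probability. Hence there is a sequence of counterexamples with $n\to\infty$ and $|J|=o(n)$ along which it converges weakly to $\mu$. Pass to a subsequence along which its untaken and taken parts converge to $\mu^0$ and $\mu^1$. Then $\mu^0+\mu^1=\mu$, so their supports $P$ and $T$ cover $Q$.

Every neighborhood of a point of $P$ contains $\Omega(n)$ untaken items outside $J$, and similarly for $T$. By (2),
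$$\text{no sum of at most three points of }P\cup-T,\text{ repetitions allowed, is }>0.\tag{6}$$

Let $O=\operatorname{int}Q$, and let $\theta>0$ be small. Suppose $v,v'\in P\cap O$ and $v+v'\in O$. By (6), $v+v'-\theta\mathbf 1$ is not in $T$, so it is in $P$. Since $P$ is closed, $v+v'\in P$. The same argument, with $+\theta\mathbf 1$, applies to $T$.

Next, let $v\in P\cap O$. Then $v-\theta\mathbf 1\notin T$ by (6). The point $(v-\theta\mathbf 1)/2$ lies in $O$, because $0\in Q$, and by the previous paragraph it cannot lie in $T$. Letting $\theta\to0$ gives $v/2\in P$. The same holds for $T$.

Thus $P\cap O$ is closed under halving and under midpoints. Since $\mu^0(\partial Q)=0$, its closure is $P$. So $P$ is convex and, if nonempty, contains $0$. The same is true of $T$. If either is empty, replace it by $\{0\}$.

By (6), the convex set $P-T$ misses the open positive orthant. Separation gives a price $u\ge0$ with $u\cdot(v-v')\le0$ for all $v\in P$ and $v'\in T$. Hence $u\cdot v\le0$ on $P$ and $u\cdot v\ge0$ on $T$. Hyperplanes have measure zero, so $\mu^0\{u\cdot v\ge0\}=\mu^1\{u\cdot v\le0\}=0$. These sets are closed, and weak convergence gives $|E(u)|=o(n)$, a contradiction. ∎

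## 4 The Rate of Convergence

In this section, $k\ge3$ is fixed and $k-1$ is allowed. We take $\kappa$ small enough for both $r=k-1$ and $r=k$.

We first describe the intuition. A slab of width $\Delta$ around $u^\perp$ contains about $n\Delta$ items. Each belongs to about $(n\Delta)^{k-1}\Delta^m$ signed $k$-tuples in the slab whose sum has norm $O(\Delta)$. By (1), such tuples are plentiful exactly when $\Delta\gg\delta_k$. We show that, as long as they are plentiful, a small change of price halves the number of errors.

### 4.1 Errors of Large Height

**Proposition 6.** *There is a constant $A\ge1$ such that w.h.p. the following holds. Let $y\in\mathcal R_k(\beta,J)$, let $u$ be a regular grid price, and let $t\in[t_k,cn]$ be dyadic with $\operatorname{err}(u)\le t$. Then:*

*(a) $u\cdot w\le Ct/n$ for every $w\le\sigma$ with $\|w\|\le\kappa/2$;*

*(b) for $h\ge At/n$, at most $Ct(\delta_k/h)^2$ errors have height above $h$;*

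*(c) some price $\tilde u\ge0$ has $\operatorname{reg}(\tilde u)\le Ct^2/n$.*

*Proof.* Let $K=k+4$, let $A_0\ge1/c_0$ be a large constant, and put $M=E(u)\cup J$.

(a) Let $\Delta$ be the least dyadic number that is at least $A_0t/n$. Proposition 4(a), with $r=k$ and $a=\pi w$, gives $k$ moves whose sum with $w$ has projection of norm at most $\Delta$ and height at least $u\cdot w-k\Delta$. By (2) and (3), $u\cdot w\le K\Delta$.

Taking $w$ to be a multiple of a unit vector, we obtain for every $i$
$$u_i\ge-Ct/n,\qquad u_i\min\{\sigma_i,\kappa/2\}\le Ct/n.\tag{7}$$

(b) Let $\Delta_1$ be the least dyadic number that is at least $\max\{\delta_{k-1},A_0t/n\}$. We first show that no error has height above $K\Delta_1$. Given such an error $j$, shrink the positive coordinates of $z_j$ continuously to zero. The point stays in $Q\cup-Q$, and by (7) it ends at height at most $Ct/n$. Some $z'\le z_j$ on this path therefore has height in $[K\Delta_1,K\Delta_1+Ct/n]$. By (4), Proposition 4(a) applies to $a=\pi z'$ with $r=k-1$. Adding the resulting moves to $z'$ gives height at least $5\Delta_1$ and projection of norm at most $\Delta_1$. By (3), this contradicts (2).

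Next, let $\Delta\in[A_0t/n,\delta_{k-1}]$ be dyadic. Put $\Lambda=n\Delta/t$ and $\Lambda_k=\Delta/\delta_k\ge\Lambda$. We claim that at most $t/\Lambda_k^2$ errors have height in $(K\Delta,2K\Delta]$. Summing this over $\Delta$ proves (b) with $A=2KA_0$.

Partition $\mathbb R^{m+1}$ into cubes of side $\Delta$. W.h.p., for all these $\Delta$, each cube contains at most $C\Lambda_k^{1/2}$ columns. Indeed, the expected count is at most $\varphi(\Delta/\delta_2)^{m+1}\le\varphi$, so all counts are $O(\log n)$. If $\Lambda_k<\log^2n$, the expected count is at most $n^{-c}$, so all counts are $O(1)$.

Fix $u,t,\Delta$. Condition on $I=N(u,\Delta)$ and on the columns outside $I$. We may assume the bounds of Proposition 1(a) on $|I|$ and $|N(u,2K\Delta)|$, and the bound on cubes for the columns outside $I$. Fix:

- a set $M'\subseteq I$ of at most $t$ items;
- a set $Z$ of $\lceil t/\Lambda_k^2\rceil$ items with $K\Delta<|u\cdot v_j|\le2K\Delta$;
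- a choice of signs $z_j=\pm v_j$ for $j\in Z$.

There are at most $(C\Lambda)^{2t}$ such choices. Let $W=\bigcup_{j\in Z}B(-\pi z_j,\Delta)$. By (3), each point lies in at most $C\Lambda_k^{1/2}$ of these balls, so $W$ has volume $\omega\ge ct\Lambda_k^{-5/2}\Delta^m$. With $n'=|I\setminus M'|\ge c\Lambda t$, equation (1) and $m+k-1\ge3$ give $(n')^{k-1}\omega\ge ct\Lambda_k^{1/2}$.

By (4) and (5), some $k-1$ of the vectors $\xi_i$, $i\in I\setminus M'$, have their sum in $W$, except with probability $\exp(-ct\sqrt\Lambda)$. For $A_0$ large, this holds for all choices with probability at least $1-e^{-t}$, and hence w.h.p. for all $u,t,\Delta$.

If the claim failed, we could take $M'=M\cap I$ and let $Z$ consist of errors with their actual moves. One of these moves and $k-1$ others would then have total height above $5\Delta$ and projection of norm at most $\Delta$. This contradicts (2).

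(c) By (b), the heights of the errors sum to at most
$$t\cdot\frac{At}n+\int_{At/n}^\infty Ct\,\frac{\delta_k^2}{h^2}\,dh\le\frac{Ct^2}n.$$
Set to zero each $u_i$ with $u_i<0$ or $\sigma_i>\kappa/2$, and rescale to obtain a price $\tilde u\ge0$. By (7), $\|\tilde u-u\|_1\le Ct/n$ and $\tilde u\cdot\sigma\le Ct/n$. The set $E(\tilde u)\subseteq E(u)\cup N(u,Ct/n)$ has at most $Ct$ elements, and each height changes by at most $Ct/n$. ∎

### 4.2 Approximately Additive Functions

**Proposition 7.** *For $r\ge2$ and $\varepsilon>0$ there is $\eta_1>0$ with the following property. Let $u$ be regular, $0<s\le\eta_1$, $D=s\mathbb Z^m\cap Q_u$, and $g^+,g^-:D\to[-\frac12,\frac12]$. Suppose that for all but $\eta_1s^{-mr}$ of the tuples $(a_1,\dots,a_r)\in D^r$ whose sum $a$ is in $D$, the four numbers $g^\pm(a)$ and $\sum_ig^\pm(a_i)$ lie in an interval of length $\eta_1$. Then there is a linear function $\lambda$ with $|\lambda|\le\frac12$ on $Q_u$ such that, for both signs,*
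$$\sum_{a\in D}|g^\pm(a)-\lambda(a)|\le\varepsilon s^{-m}.$$

*Proof.* Take a sequence of counterexamples with $\eta_1\to0$. The regular prices form a compact set, so we may assume that the prices converge. By (4), the convex bodies $Q_u$ then converge in the Hausdorff metric. Let $O$ be the interior of the limit. Every compact subset of $O$ is eventually contained in $Q_u$, and $0\in\overline O$.

Let $g$ be either function, and fix $x\in O$. Choose closed cubes $H\subset O$ near $0$ and $H'\subset O$ centered at $x$, with $H'+(r-1)H\subset O$. For $a\in H'\cap s\mathbb Z^m$, let $\bar g(a)$ be the average of
$$g(a+a_2+\dots+a_r)-g(a_2)-\dots-g(a_r)$$
over $a_2,\dots,a_r\in H\cap s\mathbb Z^m$. The hypothesis gives $s^m\sum_{a}|g(a)-\bar g(a)|\to0$. Moving $a$ by one lattice step amounts to shifting the range of $a_2$, and changes $\bar g(a)$ by $O(s)$. The functions $\bar g$ are therefore uniformly bounded and uniformly Lipschitz.

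By the Arzelà–Ascoli theorem and a diagonal argument, there are continuous functions $G^\pm:O\to[-\frac12,\frac12]$ such that, along a subsequence, $s^m\sum_a|g^\pm(a)-G^\pm(a)|\to0$ on each compact subset of $O$. Passing to the limit in the hypothesis gives
$$G^+\Big(\sum_ix_i\Big)=G^-\Big(\sum_ix_i\Big)=\sum_iG^+(x_i)\quad\text{whenever }x_1,\dots,x_r,\ \sum_ix_i\in O.$$
Taking $x_i=x/r$ shows that $G^+=G^-=:G$. Averaging over $x_2$ against a smooth bump function shows that $G$ is smooth. Differentiating gives $\nabla G(x_1)=\nabla G(x_2)$. Any two points of $O$ can serve as $x_1$ with the same $x_2,\dots,x_r$ near $0$, so $G$ is affine. Since $r\ge2$, it is linear.

For a suitable factor, $\lambda=(1-o(1))G$ satisfies $|\lambda|\le\frac12$ on $Q_u$. The lattice points outside a large compact subset of $O$ contribute arbitrarily little to the normalized sum. The conclusion thus holds late in the subsequence, a contradiction. ∎

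### 4.3 Halving the Number of Errors

**Proposition 8.** *There are constants $C_1\ge2$ and $c_1>0$ such that w.h.p. the following holds. Let $y\in\mathcal R_k(\beta,J)$, let $u$ be a regular grid price, and let $t$ be dyadic with $C_1(t_k+|J|)\le t\le c_1n$ and $\operatorname{err}(u)\le t$. Then some grid price $u'$ satisfies $\|u'-u\|_1\le Ct/n$ and $\operatorname{err}(u')\le t/2$.*

*Proof.* Put $r=k-1$. We choose, in this order: a small $\varepsilon$; the number $\eta_1$ of Proposition 7; a large multiple $L$ of four; a small $\eta$; and finally $C_1$ and $c_1$. Constants that depend on $L$ or $\eta$ carry these as subscripts.

Let $\Delta$ be the least dyadic number that is at least $4At/n$. Let $I=N(u,\Delta)$, and let $\nu$ be $\mu$ conditioned on $|u\cdot v|\le\Delta$. Call an item *exceptional* if it lies in $J$ or is an error of height above $\Delta/4$. By Proposition 6(b), for $C_1$ large there are at most $\eta n\Delta$ exceptional items.

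**The hypergraph.** Put $s=\Delta/L$ and $D=s\mathbb Z^m\cap Q_u$, so that $|D|=\Theta(s^{-m})$. For $a\in D$ and $b\in\{-L,\dots,L-1\}$, the *cell* $(a,b)$ is
$$\{v\mid \pi v\in a+[0,s)^m,\ \ bs\le u\cdot v<(b+1)s\}.$$
The cells with a given $a$ form its *stack*. By convexity and regularity, a stack lies inside $Q$ if $a$ is at distance at least $C\Delta$ from $\partial Q_u$. Together with (4), this shows that all but $C\Delta s^{-m}$ stacks lie inside $Q$, and that these carry all but $C\Delta$ of $\nu$. Each cell inside $Q$ has $\nu$-measure $\Theta(s^m/L)$.

The vertices of $\mathcal H$ are the triples $(a,b,\pm)$. An untaken item in cell $(a,b)$ *realizes* $(a,b,+)$, and a taken one realizes $(a,b,-)$. The edges are the $k$-element sets
$$\{(a_1,b_1,\iota),\dots,(a_r,b_r,\iota),(a,b,-\iota)\}\quad\text{with}\quad \iota=\pm,\quad a=\sum_ia_i,\quad \iota\Big(\sum_ib_i-b\Big)\ge6k.$$
The moves of items that realize an edge have a sum with projection of norm at most $ks$ and height at least $5ks$. By (2) and (3), the vertices realized by nonexceptional items form an independent set.

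**The containers.** We have $e(\mathcal H)=\Theta_L(|D|^{k-1})$; for the lower bound, take the $a_i$ near $\pi p/r$. Any $i\le k-1$ vertices lie in at most $C_L|D|^{k-1-i}$ edges. Theorem C thus applies with $\tau=|D|^{-(k-2)/(k-1)}$. Its fingerprints have size at most
$$F=C_{L,\eta}\,\Delta^{-m/(k-1)}=C_{L,\eta}\,n\Delta\,(\delta_k/\Delta)^{(m+k-1)/(k-1)}.$$
For $C_1$ large, this is an arbitrarily small fraction of $n\Delta$.

For a fingerprint $S$, obtain the *container* $\mathcal C(S)$ from $S\cup f(S)$ by deleting all $(a,b,+)$ with $b>L/4$ and all $(a,b,-)$ with $b<-L/4$. No nonexceptional item realizes a deleted vertex. For $c_1$ small, $|D|$ is large, so $S$ meets at most $\eta e(\mathcal H)$ edges. Hence $\mathcal C(S)$ spans at most $2\eta e(\mathcal H)$ edges.

Let $\Omega_0(S)$ be the union of the cells with no vertex in $\mathcal C(S)$. Call $S$ *good* if $\nu(\Omega_0(S))\le C_2\eta$. The constant $C_2$ is fixed below and does not depend on $L$ or $\eta$.

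**A good container determines a price.** Call a stack *full* if each of its cells has a vertex in $\mathcal C(S)$. If $S$ is good, all but $C(L\eta+\Delta)s^{-m}$ stacks are full. For a full stack, put
$$b^+(a)=\max\{b\mid(a,b,+)\in\mathcal C(S)\},\qquad b^-(a)=\min\{b\mid(a,b,-)\in\mathcal C(S)\}.$$
The deletions ensure that both exist and have absolute value at most $L/4+1$. Fullness gives $b^-(a)\le b^+(a)+1$. On the other stacks, set $b^\pm=0$.

Consider the tuples $(a_1,\dots,a_r)\in D^r$ with sum $a\in D$. Discard a tuple if it has a repeated entry, if one of its $r+1$ stacks is not full, or if it supports an edge of $\mathcal C(S)$. At most $C_L(\eta+\Delta)s^{-mr}\le\eta_1s^{-mr}$ tuples are discarded. Every other tuple satisfies
$$\sum_ib^+(a_i)<b^-(a)+6k\le b^+(a)+6k+1<\sum_ib^-(a_i)+12k+1\le\sum_ib^+(a_i)+13k.$$
For $L\ge26k/\eta_1$, Proposition 7 applies to $g^\pm=b^\pm/L$ and gives a linear function $\lambda$.

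Since $Q_u$ contains a ball of radius $\rho/4$, the coefficients of $\lambda$ are bounded. Since $\pi\mathbf 1=0$, the functional $v\mapsto u\cdot v-\Delta\lambda(\pi v)$ defines a price. Let $u'=u'(S)$ be a grid price within $1/n$ of it. Then $\|u'-u\|_1\le C\Delta$, and on the cell $(a,b)$,
$$|u'\cdot v/s-(b-L\lambda(a))|\le2.$$

Let $\Omega_1(S)$ consist of the points of the slab outside the full stacks, together with the cells in which an item realizing a vertex of $\mathcal C(S)$ could be an error for $u'$. For a vertex $(a,b,+)$, this requires $L\lambda(a)-2\le b\le b^+(a)$. For $(a,b,-)$, it requires $b^-(a)\le b\le L\lambda(a)+2$. Therefore
$$\nu(\Omega_1(S))\le C(\varepsilon+1/L+L\eta+\Delta).\tag{8}$$
If $S$ is not good, put $\Omega_1(S)=\emptyset$.

**From measure to items.** For fixed $u$ and $t$, the sets $\Omega_0(S)$ and $\Omega_1(S)$ are deterministic functions of $S$. Condition on $I$, with $|I|=\Theta(n\Delta)$. A realized fingerprint is specified by at most $F$ indices in $I$, their signs and their columns. For $C_1$ large, there are at most $\exp(\eta^2|I|)$ choices of indices and signs.

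Fix one choice and condition on its columns. The other columns in $I$ are independent with law $\nu$. By Hoeffding's inequality, with probability at least $1-4\exp(-2\eta^2|I|)$, the number of columns in each $\Omega_i(S)$ is within $2\eta|I|$ of $\nu(\Omega_i(S))|I|$. By a union bound, this holds w.h.p. for all $u$, all $t$ and all realized fingerprints.

Now let $S$ be the fingerprint that arises from $y$. Every item in $\Omega_0(S)$ is exceptional, so $\nu(\Omega_0(S))\le2\eta+\eta n\Delta/|I|\le C_2\eta$, which fixes $C_2$. Thus $S$ is good. Every error for $u'$ in $I$ is exceptional or lies in $\Omega_1(S)$.

If $v\in Q$ and $|u\cdot v|>\Delta$, then (4) gives
$$|\Delta\lambda(\pi v)|\le\Delta\big(\tfrac12+C|u\cdot v|\big)\le\tfrac34|u\cdot v|.$$
So $u'\cdot v$ and $u\cdot v$ have the same sign, and every error for $u'$ outside $I$ is exceptional. By (8),
$$\operatorname{err}(u')\le C(\varepsilon+1/L+L\eta+\Delta)\,n\Delta.$$
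Since $n\Delta\le8At$, our choice of constants makes this at most $t/2$. ∎

We can now state the main result of this section.

**Theorem 1.** *Fix $k\ge3$, with $k\ge4$ in the packing model if $m\ge2$. W.h.p., simultaneously for all $\beta$, all $J$ and all $y\in\mathcal R_k(\beta,J)$, some price $u\ge0$ has $\operatorname{reg}(u)\le C(t_k+|J|)^2/n$. Consequently,*
$$\operatorname{dist}(y)\le C\big(n^{m/(m+k-1)}+|J|\big),$$
*and, if $(\beta,J)$ is strictly feasible,*
$$\operatorname{loss}(y)\le C\big(n^{(m-k+1)/(m+k-1)}+|J|^2/n\big).$$

*Proof.* By Proposition 2, it suffices to bound the regret. Fix a small $\varepsilon$, and take $\varepsilon'\le\varepsilon$ from Proposition 5. If $|J|>\varepsilon'n$, the price $(1,0,\dots,0)$ has regret at most $n$, which suffices.

Otherwise, Proposition 5 and rounding give a grid price $u\ge0$ with $\operatorname{err}(u)\le t$ for a dyadic $t\in[3\varepsilon n,6\varepsilon n]$. Apply Proposition 8 repeatedly, halving $t$ each time, until $t<C_1(t_k+|J|)$. The price moves by at most $C\varepsilon\le\rho$ in total, so it remains regular by Proposition 1(b). At the end $t\ge t_k$, and Proposition 6(c) gives the bound. ∎

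In the excluded case, Proposition 5 and Proposition 6(a) remain valid, since the latter uses only $r=k$. Bounding each height by $2$ in the proof of Proposition 6(c) gives regret $O(\varepsilon n)$ for every $\varepsilon>0$. Distance and loss are therefore $o(n)$ when $|J|=o(n)$.

## 5 Exactness at Logarithmic Level

Once $k$ is of order $\log n$, we can find a fractional improving direction by linear optimization and then round it.

**Theorem 2.** *In both models there is a constant $C$ such that w.h.p., simultaneously for all $\beta$ and $J$, every $y\in\mathcal R_k(\beta,J)$ with $k\ge C(\log n+|J|)$ is optimal.*

*Proof.* We may assume $|J|\le cn$ for a small $c$, since otherwise $k\ge n$. Let $\ell=\lceil C_3\log n\rceil+|J|$, with $C_3\ge1$ chosen below. Consider
$$\Gamma=\max\Big\{g\ \Big|\ g\mathbf 1\le\sigma+\sum_{j\notin J}\chi_jz_j,\ \ \sum_{j\notin J}\chi_j\le\ell,\ \ 0\le\chi\le1\Big\}.$$
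By duality, there are a price $u\ge0$ and $\theta\ge0$ with
$$\Gamma=u\cdot\sigma+\ell\theta+\sum_{j\notin J}\max\{u\cdot z_j-\theta,0\},\tag{9}$$
and $\Gamma$ is at most the regret of any nonnegative price. Put $\tau=\max\{\Gamma/\ell,\ell/n\}$. Theorem 1 at level $m+3$ gives $\Gamma\le o(1)+C|J|^2/n$. Hence $\tau\le o(1)+C|J|/n$ is small.

By (9), $\theta\le\tau$, and at most $\ell$ moves have height above $2\tau$. Let $\hat u\ge0$ be a grid price within $1/n$ of $u$. Every other error for $u$ or $\hat u$ lies in $N(u,2\tau)$. Since $|J|\le\ell\le n\tau$,
$$\operatorname{err}(\hat u)\le Cn\tau,\qquad \operatorname{reg}(u)\le\Gamma+\theta|E(u)|\le Cn\tau^2.\tag{10}$$
In particular, $\hat u$ is regular by Proposition 1(b).

Take a basic optimal $\chi$. It has at most $m+2$ fractional entries, and each of these has $u\cdot z_j=\theta$ by complementary slackness. Let $S_0=\{j\mid\chi_j=1\}$, and let $w$ be the sum of $\chi_jz_j$ over the fractional entries. Then
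$$\sigma+\sum_{j\in S_0}z_j\ge\Gamma\mathbf 1-w,\qquad\|\pi w\|\le2(m+2),\qquad\hat u\cdot w\le C\tau.$$

Apply Proposition 4(b) to $\hat u$, with $M=E(\hat u)\cup J\cup S_0$, $a=-\pi w$, and a dyadic $\Delta$ of order $\tau$ that is large enough for its hypotheses. It gives a set $S_1$, disjoint from $M$, of at most $C_0\log n$ items. By (3),
$$\sum_{j\in S_1}z_j-w\ge-(C_4\tau\log n)\mathbf 1,$$
where $C_4$ does not depend on $C_3$. Therefore
$$\sigma+\sum_{j\in S_0\cup S_1}z_j\ge(\Gamma-C_4\tau\log n)\mathbf 1.$$

Choose $C_3>C_4$. If $k\ge\ell+C_0\log n$, then (2) forces $\Gamma\le C_4\tau\log n<\ell\tau$, so $\tau=\ell/n$. By (10) and Proposition 2, $\operatorname{dist}(y)\le C\ell$. If $k\ge C\ell$ as well, then $y^*$ lies within distance $k$ of $y$, and $y$ is optimal. ∎

## 6 Matching Lower Bounds

**Theorem 3.** *Let $\alpha$ be small enough and $J=\emptyset$. In both models, each of the following exists w.h.p. for some strictly feasible $\beta$:*

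*(a) a 2-optimal reaction with distance and loss at least $cn$;*

*(b) for each fixed $k\ge3$, a $k$-optimal reaction with distance at least $ct_k$ and loss at least $ct_k^2/n$;*

*(c) a $\lfloor c\log n\rfloor$-optimal reaction that is not optimal.*

*Proof.* In each case we construct $y$ and set $\beta_i=(Vy)_i$. The moves of an improving feasible direction then have a nonnegative, nonzero sum.

Let $\psi(z)=z_0^3+z_1$, in coordinates. Let $u=(\frac12,\frac1{2m},\dots,\frac1{2m})$, which is a regular grid price with $p=(\frac12,-\frac12,\dots,-\frac12)$. Each $y$ below agrees, on all but $o(n)$ items, with the rule $\psi(v_j)>0$ or with the rule $u\cdot v_j>0$. The law of large numbers then gives Assumption 2 in the packing model. In the centered model, adding the untaken items near $(-0.9,0.5,\dots,0.5)$ shows strict feasibility.

(a) Take item $j$ if and only if $\psi(v_j)>0$. The function $\psi$ is odd and nondecreasing, and almost surely every move has $\psi<0$. So no move is nonnegative. Two moves with $z+z'\ge0$ would give $\psi(z)\ge-\psi(z')>0$. Hence $y$ is 2-optimal.

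Items near $v=(0.9,-0.7,\dots,-0.7)$ are taken, items near $v'=(0.5,-0.2,\dots,-0.2)$ are not, and $2v'-v\ge0.1\cdot\mathbf 1$. W.h.p. we can make $cn$ disjoint exchanges of this kind. Thus $\operatorname{dist}(y)\ge\operatorname{loss}(y)\ge cn$.

(b) Let $\bar y$ follow the rule $u\cdot v_j>0$, and let $\Delta\in(\theta\delta_k/2,\theta\delta_k]$ be dyadic, with $\theta$ a small constant. A *relation* is a nonempty set of at most $k$ items of $N(u,6k\Delta)$ that has a signed sum of norm at most $12mk\Delta$.

The number of relations of size $i$ has mean at most $C(n\Delta)^i\Delta^m$, which is at most $C\theta n\Delta$ by (1). Its variance is at most its mean plus $C(n\Delta)^{2i-1}\Delta^{2m}$, and so is $O(n\Delta)$. By Chebyshev's inequality, w.h.p. at most $C\theta n\Delta$ items belong to relations.

W.h.p. at least $cn\Delta$ items have $5\Delta<|u\cdot v_j|\le6\Delta$. For such an item, Proposition 4(a) with $r=k+1$ and $a=\xi_j$ gives $k+1$ further items. Together they form a *block*, which by (3) satisfies $\sum\zeta_i\le-\Delta\mathbf 1$. Let $M$ consist of the items in relations and in earlier blocks. For $\theta$ small, we obtain in this way $cn\Delta$ disjoint blocks that avoid all relations.

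Flip all blocks in $\bar y$ to obtain $y$. Then $\bar y$ is feasible, so $\operatorname{loss}(y)\ge cn\Delta^2$. The moves of flipped items have heights in $(0,6\Delta]$, and all other moves have negative height. Since $u\cdot(Vy^*-Vy)\ge\operatorname{loss}(y)/2$, it follows that $\operatorname{dist}(y)\ge cn\Delta$.

Suppose that at most $k$ moves have a nonnegative, nonzero sum. Its height lies in $(0,6k\Delta]$. So one of the items is flipped, all lie in $N(u,6k\Delta)$, and the sum has norm at most $12mk\Delta$. This is a relation that meets a block, a contradiction. Hence $y$ is $k$-optimal.

(c) Let $\Delta$ be the least dyadic number that is at least $C_0(\log n)/n$. W.h.p. some item has $\Delta<|u\cdot v_j|\le2\Delta$. Proposition 4(b) with $a=\xi_j$ extends it to a set of $O(\log n)$ items with $\sum\zeta_i<0$. Flip this set in $\bar y$ to obtain $y$. Then $y$ is not optimal, and $\operatorname{reg}(u)\le R:=C(\log^2n)/n$.

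The moves of any improving feasible direction satisfy $\sum|u\cdot z_j|\le2R$ and $\|\sum z_j\|\le2mR$. For $i$ given signed columns, this has probability at most $CR^{m+1}(CR)^{i-1}/(i-1)!$. To see this, impose the first condition on $i-1$ of them and the second on the last. For $k=\lfloor\theta\log n\rfloor$ with $\theta$ small, the expected number of such signed sets of size at most $k$ is at most
$$CR^m\sum_{i=1}^k\frac{i\,(CnR)^i}{(i!)^2}\le CR^mk^2\Big(\frac{C\log^2n}{k^2}\Big)^k\le R^mn^{1/2}\to0.$$
So w.h.p. there is none, and $y$ is $k$-optimal. ∎

## 7 Consequences for the Leader

The events in Theorems 1 and 2 depend only on $V$, so they apply to all leaders at once. Let $q=\max_{x\in X}|J(x)|$, and assume that the bilevel problem is feasible.

**Corollary 1.** *W.h.p. the following hold for every leader.*

*(a) For $k$ as in Theorem 1, $\mathrm{OPT}-\mathrm{OPT}_k\le C\|d^1\|(t_k+q)$.*

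*(b) If moreover $d^1y=(Vy)_0$ and all pairs $(\beta(x),J(x))$ are strictly feasible, then $\mathrm{OPT}-\mathrm{OPT}_k\le C(t_k+q)^2/n$.*

*(c) $\mathcal F(k)=\mathcal F$ for all $k\ge C(\log n+q)$.*

*For $q=0$ and $\alpha$ small, none of these orders can be improved.*

*Proof.* For (a) and (b), replace $y$ by $y^*$ in an optimal solution of the relaxation and apply Theorem 1. Part (c) is Theorem 2. For tightness, give the leader the single right-hand side from Theorem 3, with $d^1_j=1-2y_j$ in case (a). ∎

By part (c), a search restricted to directions of length $O(\log n+q)$ is an exact test of bilevel feasibility. With this neighborhood size, the unrestricted fallback in the algorithm of Battista and Ralphs (2025) is w.h.p. unnecessary.

We end with knapsack interdiction, a main test problem for the hierarchy. Here the jump between levels two and three occurs at every capacity allowed by Assumption 2.

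**Corollary 2.** *Consider the packing model with $m=1$. The capacity does not depend on $x$, and the leader minimizes the follower's profit by choosing $J$ from a family of sets of size at most $q$ that includes $\emptyset$. Then w.h.p.*
$$\mathrm{OPT}-\mathrm{OPT}_2\ge cn-q,\qquad\mathrm{OPT}-\mathrm{OPT}_3\le C\big(n^{-1/3}+q^2/n\big).$$

*Proof.* The second bound is Corollary 1(b). For the first, let $J=\emptyset$, and let $y$ be the most profitable feasible solution of maximum cardinality $K$. An improving direction of length at most two cannot reduce the cardinality, so $y$ is 2-optimal.

Let $\omega$ be the $K$th smallest weight. Since $\alpha n-1\le K\le(1-\alpha)n$, w.h.p. $\omega\in[6\theta,1-6\theta]$ for a constant $\theta>0$. The weight of $y$ exceeds that of the $K$ lightest items by less than $1$. Hence, with at most $1/\theta$ exceptions, $y$ takes the items of weight in $[\omega-2\theta,\omega-\theta]$ and omits those of weight in $[\omega+\theta,\omega+2\theta]$.

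By the uniform law of large numbers for rectangles, there are $cn$ items of the first kind with profit at most $1/4$, and $cn$ of the second kind with profit at least $3/4$. Exchanging two of the former for one of the latter does not increase the weight and gains at least $1/4$. So $\operatorname{loss}(y)\ge cn$. Finally, interdiction lowers the optimal profit by at most $q$. ∎

## 8 Conclusions

For random followers with a fixed number of constraints, the $k$-opt hierarchy has three regimes. Its first two levels leave an error of linear order. From level three on, local optimality forces an approximate price rule, and the error decreases at an explicit rate. At logarithmic level, local and global optimality coincide. This gives a theoretical basis for the observed strength of short improving directions.

Several questions remain open. We expect the rate of Theorem 1 to hold also for packing data with $k=3$ and $m\ge2$, where Proposition 3 fails near some corners of the box. Our constants come partly from compactness arguments, so we do not obtain their dependence on $m$. It would also be useful to treat general integer variables, and to find the exact gap when the leader can interdict a constant fraction of the items.

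## References

- K. Alyahya and J. Rowe (2019). Landscape analysis of a class of NP-hard binary packing problems. *Evolutionary Computation* 27.
- J. Balogh, R. Morris and W. Samotij (2015). Independent sets in hypergraphs. *Journal of the AMS* 28.
- F. Battista and T. K. Ralphs (2025). Improving directions in mixed integer bilevel linear optimization. arXiv:2511.03566.
- M. Blum, M. Luby and R. Rubinfeld (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 47.
- S. Borst, D. Dadush and D. Mikulincer (2023). Integrality gaps for random integer programs via discrepancy. *SODA*; arXiv:2203.11863.
- A. Caprara, M. Carvalho, A. Lodi and G. J. Woeginger (2014). A study on the computational complexity of the bilevel knapsack problem. *SIAM Journal on Optimization* 24.
- S. S. Dey, Y. Dubey and M. Molinaro (2023). Branch-and-bound solves random binary IPs in poly($n$)-time. *Mathematical Programming* 200.
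- M. E. Dyer and A. M. Frieze (1989). Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research* 14.
- F. Eisenbrand, C. Hunkenschröder and K.-M. Klein (2018). Faster algorithms for integer programs with block structure. *ICALP*.
- M. Fischetti, I. Ljubić, M. Monaci and M. Sinnl (2018). On the use of intersection cuts for bilevel optimization. *Mathematical Programming* 172.
- S. Janson (1998). New versions of Suen's correlation inequality. *Random Structures & Algorithms* 13.
- G. S. Lueker (1982). On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, Vol. 1.
- R. Nenadov and A. Steger (2016). A short proof of the random Ramsey theorem. *Combinatorics, Probability and Computing* 25.
- D. Saxton and A. Thomason (2015). Hypergraph containers. *Inventiones Mathematicae* 201.
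- X. Shi, O. A. Prokopyev and T. K. Ralphs (2023). Mixed integer bilevel optimization with a $k$-optimal follower: a hierarchy of bounds. *Mathematical Programming Computation* 15.
- L. Wang and P. Xu (2017). The watermelon algorithm for the bilevel integer linear programming problem. *SIAM Journal on Optimization* 27.
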